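# Locally Ideal Mixed-Integer Models for Piecewise Linear Optimization: A Short Unifying Proof

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Vielma, Ahmed and Nemhauser that five Mixed Integer Programming (MIP) formulations of piecewise linear functions on bounded domains are locally ideal. These are the disaggregated convex combination, multiple choice and incremental models and the two logarithmic models. Rescaling the auxiliary variables shows that, in each relaxation, they range over the image of a product of polytopes under a map that is affine in each factor. The vertices can then be read off. The proof also covers the variants of these five models for lower semicontinuous functions.

*Key words*: Mixed Integer Programming, Piecewise Linear Functions, Locally Ideal Formulations

## 1. Introduction

We consider the strength of Mixed Integer Programming (MIP) formulations for piecewise linear functions of one or several variables. A formulation is *locally ideal* if its binary variables equal 0 or 1 at every vertex of its Linear Programming (LP) relaxation. Vielma et al. (2010) compare six formulations, called DCC, DLog, CC, Log, MC and Inc. Their main theoretical result (their Theorem 1) is that the five formulations other than CC are locally ideal.

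Their proof treats the formulations separately. For DCC, MC and Inc it relies on earlier work (Balas 1979, Jeroslow and Lowe 1984, Lowe 1984, Padberg 2000, Sherali 2001, Wilson 1998). For Log it perturbs a fractional point, which takes two cases and then four subcases to adjust the other binary variables. DLog is left as analogous.

Later work on branching formulations (Huchette and Vielma 2019a, Lyu et al. 2022) quotes the result from that paper or from Vielma and Nemhauser (2011). Parts of the theorem can also be reached in other ways. Vielma (2018) and Huchette and Vielma (2019b) obtain ideal logarithmic formulations by determining all facets of a convex hull. Bärmann and Schneider (2021) reprove the univariate cases of MC and Inc by Zuckerberg's geometric method. Closest to our treatment of Log is Huchette and Vielma (2023, Theorem 2), who show that ideal formulations of combinatorial disjunctive constraints on a common simplex remain ideal when intersected. This reduces Log to the case of one binary variable.

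The purpose of this paper is to prove the whole theorem by one elementary argument. The proof consists of a short lemma and three substitutions. It needs no perturbation, facet description or intersection theorem, and it uses none of the results above.

The ingredients are classical. The lemma is the folklore fact that the extreme points of a multiaffine image come from vertices. For boxes it is known in control theory as the mapping theorem (Zadeh and Desoer 1963). The substitution for DCC and MC is the usual scaling of disjunctive programming, so for these two models our argument is essentially that of Balas (1979) and Jeroslow and Lowe (1984). Bounding a new coordinate between two affine functions is the chimney construction for lattice polytopes, which is known to preserve integrality when the functions are integral (Haase et al. 2021, Curtis et al. 2026). Our contribution is the observation that one rescaling settles all five models, which we have not seen elsewhere.

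Section 2 fixes notation and Section 3 recalls the formulations. Section 4 states the theorem and the substitutions, Section 5 gives two extensions, and Section 6 concludes. An example is in Appendix EC.1 and all proofs are in Appendix EC.2.

## 2. Modeling Epigraphs of Piecewise Linear Functions

Let $\mathcal P$ be a finite family of nonempty polytopes in $\mathbb R^n$ with union $D$. Let $f:D\to\mathbb R$ satisfy $f(x)=m_Px+c_P$ on each $P\in\mathcal P$, and let $\operatorname{epi}(f):=\{(x,z)\in D\times\mathbb R: f(x)\le z\}$. We write $V(P)$ for the vertex set of $P$ and put $\mathcal V:=\bigcup_{P\in\mathcal P}V(P)$. For a finite set $J$ and $L\subseteq J$ we put
$$\lambda(L):=\sum_{j\in L}\lambda_j,\qquad \Delta^J:=\{\lambda\in\mathbb R^J_+:\lambda(J)=1\}.$$

Each formulation has a vector $w$ of auxiliary variables, part of which is a vector $y$ that is required to be binary. Its LP relaxation has the form
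$$F=\{(x,z,w): w\in Q,\ x=\xi(w),\ z\ge\zeta(w)\},\tag{1}$$
where $Q$ is a polytope and $\xi,\zeta$ are affine maps.

The formulation is *locally ideal* if $y$ is binary at every vertex of $F$. It is a *model* of $\operatorname{epi}(f)$ if the points of $F$ with binary $y$ project onto $\operatorname{epi}(f)$. A model is *sharp* if $F$ projects onto $\operatorname{conv}(\operatorname{epi}(f))$.

## 3. Mixed Integer Programming Models

In this section we give $Q$, $\xi$ and $\zeta$ for the formulations of Vielma et al. (2010, Section 3). Each system below implies $0\le y\le 1$, so no further bounds are needed in the relaxation.

### 3.1. Disaggregated convex combination models

Here $J:=\{(P,v):P\in\mathcal P,\ v\in V(P)\}$ and $(\xi,\zeta)=\sum_{(P,v)\in J}\lambda_{P,v}\,(v,\,m_Pv+c_P)$.

**3.1.1. Basic Model.** For DCC the polytope $Q$ is
$$y\in\Delta^{\mathcal P},\qquad \lambda\ge0,\qquad \sum_{v\in V(P)}\lambda_{P,v}=y_P\quad\forall P\in\mathcal P.\tag{2}$$

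**3.1.2. Logarithmic Model.** For DLog it is
$$\lambda\in\Delta^J,\qquad \lambda(L_s)\le y_s,\qquad \lambda(R_s)\le 1-y_s\quad\forall s\in S.\tag{3}$$
Here $S=\{1,\dots,\lceil\log_2|\mathcal P|\rceil\}$, the map $B:\mathcal P\to\{0,1\}^S$ is injective, $L_s=\{(P,v)\in J:B(P)_s=1\}$ and $R_s=J\setminus L_s$.

### 3.2. Convex combination models

Here $J:=\mathcal V$ and $(\xi,\zeta)=\sum_{v\in\mathcal V}\lambda_v\,(v,f(v))$.

**3.2.1. Basic Model.** For CC the polytope $Q$ is
$$\lambda\in\Delta^{\mathcal V},\qquad y\in\Delta^{\mathcal P},\qquad \lambda_v\le\sum_{P\ni v}y_P\quad\forall v\in\mathcal V.\tag{4}$$

**3.2.2. Logarithmic Model.** Log uses (3) with a *branching scheme*. This is a finite family of pairs $L_s,R_s\subseteq\mathcal V$ such that each $V(P)$ is obtained from $\mathcal V$ by deleting one set of every pair. Every $v\in\mathcal V$ belongs to some $V(P)$, so it avoids one set of each pair. Hence, as for DLog,
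$$L_s\cap R_s=\emptyset\quad\forall s\in S.\tag{5}$$
We use no other property of the scheme. In particular we cover the logarithmic scheme for the $J_1$ triangulation and for triangulations compatible with it.

### 3.3. Multiple choice model

Write $P=\{u:A_Pu\le b_P\}$. For MC we have $(\xi,\zeta)=\sum_{P\in\mathcal P}(x^P,\,m_Px^P+c_Py_P)$, and $Q$ is
$$y\in\Delta^{\mathcal P},\qquad A_Px^P\le y_Pb_P\quad\forall P\in\mathcal P.\tag{6}$$

### 3.4. Incremental model

Inc applies to a triangulation with simplices $T_1,\dots,T_M$, where $T_i$ has vertices $v_i^0,\dots,v_i^{r_i}$ with $r_i\ge1$, ordered so that $v_i^{r_i}=v_{i+1}^0$ for $i<M$. It has
$$(\xi,\zeta)=\big(v_1^0,f(v_1^0)\big)+\sum_{i=1}^M\sum_{j=1}^{r_i}\delta_i^j\,\big(v_i^j-v_i^0,\ f(v_i^j)-f(v_i^0)\big).$$
With the constant $y_0:=1$, the polytope $Q$ is
$$\delta_i\in\mathbb R^{r_i}_+,\quad \sum_{j=1}^{r_i}\delta_i^j\le y_{i-1}\quad(1\le i\le M),\qquad 0\le y_i\le\delta_i^{r_i}\quad(1\le i<M).\tag{7}$$
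The univariate incremental model is the case $r_1=\dots=r_M=1$.

## 4. Properties of the Formulations

We first state the theorem of Vielma et al. (2010), with the assumptions that our proof uses.

**THEOREM 1.** *For arbitrary affine maps $\xi$ and $\zeta$ in (1), the following formulations are locally ideal:*

- *DCC and MC, for every finite family of nonempty polytopes;*
- *DLog and Log, and more generally (3) for any sets satisfying (5);*
- *Inc, for all $r_1,\dots,r_M\ge1$.*

*In contrast, CC is not locally ideal for $\mathcal P=\{[0,1],[1,2],[2,3]\}$.*

The idea is to measure each variable relative to the room that the preceding variables leave for it. This gives the substitutions of Table 1, where
$$N_s:=J\setminus(L_s\cup R_s),\qquad U_i:=\Big\{u\in\mathbb R^{r_i}_+:\sum_j u^j\le1\Big\}.$$

| Model | Substitution | Parameters |
|---|---|---|
| MC, DCC | $x^P=y_Pu^P$, resp. $\lambda_{P,\cdot}=y_Pu^P$ | $y\in\Delta^{\mathcal P}$; $u^P\in P$, resp. $u^P\in\Delta^{V(P)}$ |
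| Log, DLog | $y_s=\lambda(L_s)+t_s\lambda(N_s)$ | $\lambda\in\Delta^J$; $t_s\in[0,1]$ |
| Inc | $\delta_i=y_{i-1}u_i$, $\ y_i=t_i\delta_i^{r_i}$ | $u_i\in U_i$; $t_i\in[0,1]$ |

**Table 1** Parametrizations of $Q$.

After the substitution no constraint links one parameter to another. Moreover, $w$ is a *multiaffine* function of the parameters, meaning that it is affine in each one when the others are fixed. The next lemma therefore lets us take every parameter at a vertex of its polytope, and then $y$ is visibly binary.

**LEMMA 1.** *Let a polytope $Q$ be the image of a product of polytopes $K_1\times\dots\times K_p$ under a multiaffine map $\Phi$. Then every vertex of $Q$ equals $\Phi(k_1,\dots,k_p)$ for some vertices $k_i$ of $K_i$.*

Sharpness of all six models, which is Theorem 3 of Vielma et al. (2010), follows in the same way as in that paper.

**COROLLARY 1.** *Each formulation of Section 3, including CC, is sharp whenever it is a model of $\operatorname{epi}(f)$.*

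## 5. Extension to Lower Semicontinuous Functions and General Integer Variables

Vielma et al. (2010, Section 6) adapt the formulations to lower semicontinuous functions. For DCC, DLog and MC they replace each piece of the domain by its closure. For univariate functions they also duplicate break points (Log Dup and Inc Dup), or add fixed charges to $\zeta$ through the binary variables (Inc Coord). Theorem 1 does not depend on $\xi$ and $\zeta$, so it covers these variants.

**COROLLARY 2.** *The lower semicontinuous versions of DCC, DLog and MC are locally ideal, and so are Log Dup, Inc Dup and Inc Coord.*

The second row of Table 1 also works for general integer variables.

**PROPOSITION 1.** *Let $J$ and $S$ be finite, and let $a^s,b^s\in\mathbb Z^J$ satisfy $a^s\le b^s$ for all $s\in S$. Then every vertex of*
$$\{(\lambda,y)\in\Delta^J\times\mathbb R^S:\ a^s\cdot\lambda\le y_s\le b^s\cdot\lambda\ \ \forall s\in S\}$$
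*is integral.*

The general integer zig-zag formulation of Huchette and Vielma (2023) has this form. The integrality of its vertices therefore needs no facet description. Its validity as a model is a separate question, which Proposition 1 does not address.

## 6. Conclusions

The five locally ideal formulations share one structure. Their auxiliary variables can be chosen in sequence, each block ranging over a scaled and translated copy of a fixed polytope. Undoing the scaling gives a multiaffine parametrization, and the theorem follows. Gray codes, the geometry of the triangulation and the values of $f$ matter for the validity and size of the models, but they play no part in this proof.

# Appendices

## EC.1. Example

For the four-segment function used as an example by Vielma et al. (2010), Log has $\lambda\in\Delta^{\{0,\dots,4\}}$ and
$$\lambda_2\le y_1,\quad \lambda_0+\lambda_4\le1-y_1,\quad \lambda_3+\lambda_4\le y_2,\quad \lambda_0+\lambda_1\le1-y_2.$$
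The solutions of this system are exactly
$$y_1=\lambda_2+t_1(\lambda_1+\lambda_3),\qquad y_2=\lambda_3+\lambda_4+t_2\lambda_2,\qquad t_1,t_2\in[0,1].$$
When $\lambda$ is a unit vector and $t$ is binary, $y$ is binary.

For the same function, Inc is the chain $1\ge\delta_1\ge y_1\ge\delta_2\ge\dots\ge\delta_4\ge0$. Its solutions are the running products $\delta_1=u_1$, $y_1=u_1t_1$, $\delta_2=u_1t_1u_2,\dots$ of numbers in $[0,1]$. These are binary when the factors are.

## EC.2. Proofs

*Proof of Lemma 1.* Let $w=\Phi(k_1,\dots,k_p)$ be a vertex of $Q$, and write $k_1$ as a convex combination $\sum_v\mu_vv$ of vertices of $K_1$. Then $w=\sum_v\mu_v\Phi(v,k_2,\dots,k_p)$ is a convex combination of points of $Q$, so $w$ equals one of these points. Thus $k_1$ can be replaced by a vertex without changing $w$. Do the same for $k_2,\dots,k_p$ in turn. □

*Proof of Theorem 1.* The map $(x,z,w)\mapsto(w,\,z-\zeta(w))$ is an affine bijection from $F$ onto $Q\times[0,\infty)$, so the vertices of $F$ correspond to those of $Q$. By Lemma 1 it suffices to parametrize $Q$ multiaffinely so that $y$ is binary when all parameters are vertices.

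For a nonempty polytope $K=\{u:Au\le b\}$ and a number $\tau\ge0$ we have
$$Aq\le\tau b\iff q=\tau u\ \text{ for some }u\in K.\tag{EC.1}$$
For $\tau>0$ this is division by $\tau$. For $\tau=0$ both sides say that $q=0$, because $K$ is nonempty and bounded.

**MC and DCC.** Apply (EC.1) with $\tau=y_P$, taking $K=P$ for MC and $K=\Delta^{V(P)}$ for DCC. The solutions of (6), respectively (2), are exactly
$$x^P=y_Pu^P,\quad\text{respectively}\quad \lambda_{P,\cdot}=y_Pu^P,$$
with $y\in\Delta^{\mathcal P}$ and each $u^P$ in its polytope $K$. This is multiaffine in $y$ and the $u^P$, and the vertices of $\Delta^{\mathcal P}$ are binary.

**Log and DLog.** By (5) we have $\lambda(L_s)+\lambda(R_s)+\lambda(N_s)=1$, so the inequalities in (3) read $0\le y_s-\lambda(L_s)\le\lambda(N_s)$. Their solutions are exactly
$$y_s=\lambda(L_s)+t_s\lambda(N_s),\qquad\lambda\in\Delta^J,\quad t_s\in[0,1].$$
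This is multiaffine in $\lambda$ and the $t_s$. If $\lambda$ is a unit vector and $t_s\in\{0,1\}$, then $y_s$ is $1$, $0$ or $t_s$, so it is binary.

**Inc.** Apply (EC.1) alternately with $(K,\tau)=(U_i,\,y_{i-1})$ and $(K,\tau)=([0,1],\,\delta_i^{r_i})$. Each $\tau$ is nonnegative by the preceding step, starting from $y_0=1$. The solutions of (7) are therefore exactly those of $\delta_i=y_{i-1}u_i$ and $y_i=t_i\delta_i^{r_i}$, that is,
$$y_i=\prod_{k\le i}t_ku_k^{r_k},\qquad \delta_i=u_i\prod_{k<i}t_ku_k^{r_k},\qquad u_i\in U_i,\quad t_i\in[0,1],$$
where $u_k^{r_k}$ is the last coordinate of $u_k$. No parameter occurs twice in a product, so this is multiaffine. The vertices of $U_i$ and of $[0,1]$ are binary, so at vertices each $y_i$ is a product of zeros and ones.

This proves that the five formulations are locally ideal.

**The exception CC.** The failure of CC is known (Lee and Wilson 2001, Padberg 2000, Wilson 1998), and we adapt a point given by Vielma (2018). Index $\lambda$ by $0,\dots,3$ and let $y_i$ belong to $[i-1,i]$. The point $\lambda=(\frac12,\frac12,0,0)$, $y=(\frac12,0,\frac12)$ satisfies (4). It is the only solution of the tight constraints
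$$\lambda_2=\lambda_3=y_2=0,\qquad\lambda_0=y_1,\qquad\lambda_1=y_1+y_2,\qquad\sum_v\lambda_v=\sum_iy_i=1.$$
Hence it is a vertex of $Q$ with fractional $y$. □

*Proof of Corollary 1.* The projection of $F$ is convex and contains $\operatorname{epi}(f)$. For the other inclusion it suffices to show that $(\xi(w),\zeta(w))\in\operatorname{conv}(\operatorname{epi}(f))$ for all $w\in Q$. For CC this point is the convex combination $\sum_v\lambda_v(v,f(v))$. For the other models, write $w$ as a convex combination of vertices of $Q$. These have binary $y$ by Theorem 1, so $(\xi,\zeta)$ maps them into $\operatorname{epi}(f)$. □

*Proof of Corollary 2.* Each relaxation has the form (1). For DCC, DLog and MC, the polytope $Q$ is given by (2), (3) and (6) with the closures of the pieces, which are polytopes. For Inc Dup and Inc Coord it is (7) with all $r_i=1$. For Log Dup it is (3) with $J$ indexing the break points, including duplicates. There $L_s$ and $R_s$ consist of the break points all of whose adjacent segments have $s$-th code bit 1 and 0 respectively. Every break point has an adjacent segment, so (5) holds. Theorem 1 applies in each case. □

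*Proof of Proposition 1.* Since $(b^s-a^s)\cdot\lambda\ge0$ on $\Delta^J$, the solutions are exactly
$$y_s=a^s\cdot\lambda+t_s\,(b^s-a^s)\cdot\lambda,\qquad\lambda\in\Delta^J,\quad t_s\in[0,1].$$
By Lemma 1, at a vertex $\lambda$ is the unit vector of some $j\in J$ and $y_s\in\{a^s_j,b^s_j\}$ for all $s$. □
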